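\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{question}[theorem]{Question}

\def\PP{\mathbb{P}}
\def\oE{\operatorname{E}}
\def\cB{\mathcal{B}}
\def\cZ{\mathcal{Z}}
\def\cQ{\mathcal{Q}}
\def\cH{\mathcal{H}}

\title{A Sharp Threshold for Uniform Consistency in Stochastic Block Model with Continuous Community Label and Unknown Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{liu2017} studied uniform consistency of the maximum likelihood estimator (MLE) in the stochastic block model (SBM) with continuous community label and a parametric kernel. They proposed to discretize the label space, and suspected that the MLE overfits when this space is too rich. We determine how fine the discretization may be when the kernel is unknown. The estimator is the MLE with $K\to\infty$ blocks of equal size, also called the network histogram. We assume that the kernel is positive and H\"older continuous with exponent above $1/2$ on a compact convex set, and that the average degree $d$ satisfies $\log n\ll d\ll n$. If $K\log K=o(d)$ and the labels fill the label space, then all connection probabilities are estimated with uniformly vanishing relative error. No identification condition is needed. The threshold is sharp for every such kernel in the range $K\le n^{2/5}$. If $K\log K/d$ stays above any positive constant, uniform consistency fails for suitably chosen labels, and for all labels when the kernel is constant, although weak consistency still holds. With the usual choice $K\asymp(nd)^{1/4}$, uniform consistency for all labels that fill the space therefore holds if and only if $d\gg n^{1/3}(\log n)^{4/3}$.
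\end{abstract}

\tableofcontents

\section{Introduction}

In the SBM with finitely many blocks, the likelihood method is well understood. Once the average degree $d$ is much larger than $\log n$, it recovers the label of every node \citep{bickel2009,zhao2012}. The sharp constant is given by \cite{cerqueira2023}.

\cite{liu2017} asked what remains of this when the label is continuous. They considered a smooth kernel that is known up to a finite dimensional parameter. They proved uniform consistency of the MLE at a polynomial degree, and of a discretized MLE at a polylogarithmic degree. They guessed that the gap is real and is caused by overfitting. For inner product models with a known link function, uniform consistency and asymptotic normality were later obtained by \cite{li2023} and \cite{tian2026}. These works rely on an identifiable model and on the curvature of its likelihood.

When the kernel is unknown, discretization is the standard way to define the estimator. One fits a block model with a growing number $K$ of blocks \citep{choi2012,wolfe2013}. With blocks of equal size, this is the network histogram of \cite{olhede2014}. Its average error, and that of its least squares analogue, have been studied in detail \citep{wolfe2013,gao2015,klopp2017,gaucher2021}. Row-wise or entrywise guarantees exist for other procedures, based on smoothing over similar nodes \citep{zhang2017,zeleneev2026} or on eigenvectors \citep{tang2025}. We know of no such guarantee for the network histogram. There are two obstacles. The fitted blocks are not identifiable, so there is no true partition to expand around. Also, the average error cannot decide the matter, since a small error may be spread over all bins or concentrated in a few.

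We show that the answer is governed by $K\log K/d$. Under assumption \ref{ass}, if this ratio tends to zero and the labels fill the label space, then the fit is accurate at every pair of nodes. If the ratio is bounded away from zero and $K\le n^{2/5}$, then for suitable labels the MLE makes relative errors of constant size. Its average error still tends to zero. So for an unknown kernel, the gap between weak and uniform consistency that \cite{liu2017} suspected does occur, and coarser discretization removes it.

\subsection{Outline}

Sections \ref{secmodel} and \ref{secnot} give the model and the notation. Section \ref{secmain} states the results, first for the usual bandwidth and then for general $K$. Section \ref{secconc} concludes, and section \ref{secproof} contains the proofs.

The sufficient condition is proved by a switching argument. If a node has many badly fitted neighbors, we alter a few pairs near each of them so as to favor the current fit. The MLE of the altered graph must then be wrong on many of the altered pairs, and this has very small probability. Perturbing a random graph along its optimizer is an idea from the study of maximum cuts \citep{brightwell2012,hoshen2024}.

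The necessary condition is proved by treating the fitted connection matrix as a code. All nearly optimal fits have the same likelihood to first order, and they differ in a small correction given by an error exponent. We construct a good fit by a second moment argument in the style of \cite{achlioptas2005} and \cite{coja2013}. It uses the bounding method of \cite{gallager1965}, and a concentration step as in \cite{frieze1990}. A bound of sphere packing type \citep{shannon1967} then shows that every uniformly accurate fit has smaller likelihood.

\subsection{Model description}\label{secmodel}

Node $i\le n$ has a label $\eta_i$ in a set $\cB$. The labels are nonrandom and may depend on $n$. The variables $Y_{ij}=Y_{ji}\in\{0,1\}$, $i<j$, are independent, $Y_{ii}=0$, and
\[
\PP(Y_{ij}=1)=P_{ij}=\mu f_{ij},\qquad f_{ij}=f(\eta_i,\eta_j).
\]
The kernel $f$ is fixed and unknown, and $\mu=\mu_n$. We put $d=n\mu$, which is the order of the average degree.

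Let $n=Km$, and let $\cZ$ be the set of maps $z:[n]\to[K]$ whose blocks $S_a=z^{-1}(a)$ all have $m$ nodes. A \emph{fit} is a pair $\theta=(z,Q)$, where $z\in\cZ$ and $Q\in[0,1]^{K\times K}$ is symmetric. Write $P^\theta_{ij}=Q_{z_iz_j}$. The log likelihood ratio of $\theta$ against the truth is
\[
\Lambda(\theta)=\sum_{i<j}\ell_{ij}(\theta),\qquad
\ell_{ij}(\theta)=Y_{ij}\log\frac{P^\theta_{ij}}{P_{ij}}+(1-Y_{ij})\log\frac{1-P^\theta_{ij}}{1-P_{ij}}.
\]
The \emph{MLE} is any maximizer $\hat\theta$ of $\Lambda$. Its definition requires neither $f$ nor $\mu$. Its matrix consists of the edge densities between its blocks, so it lies in a fixed set $\cQ$ with $|\cQ|\le n^{2K^2}$. We write $\hat f_{ij}=P^{\hat\theta}_{ij}/\mu$.

\subsection{Notations}\label{secnot}

Let $e(S,T)=\sum_{i\in S,j\in T}Y_{ij}$. For a set $\cH$ of pairs, $e(\cH)$ is the number of edges in $\cH$. For $W\subseteq[n]$, $\Lambda_W(\theta)$ is the sum of $\ell_{ij}(\theta)$ over the pairs inside $W$. The law of the graph with probabilities $P^\theta_{ij}$ is $\PP_\theta$. Adding the edge $ij$ to the graph increases $\Lambda(\theta)$ by
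\[
L_\theta(ij)=\operatorname{logit}P^\theta_{ij}-\operatorname{logit}P_{ij}.
\]
For a function $g$ on $\cB$ let $\|g\|_n^2=n^{-1}\sum_jg(\eta_j)^2$. We also put
\[
D(x,x')=\sup_{y\in\cB}|f(x,y)-f(x',y)|,\qquad \varphi(x)=x\log x-x+1.
\]
The letter $C$ denotes a constant that does not depend on $n$. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants. ``With high probability'' means with probability tending to one.

\section{Main Result}\label{secmain}

We call the MLE \emph{weakly consistent} if $n^{-2}\sum_{i<j}|\hat f_{ij}-f_{ij}|\xrightarrow{p}0$. We call it \emph{uniformly consistent} if $\max_{i<j}|\hat f_{ij}-f_{ij}|\xrightarrow{p}0$. Both notions refer to connection probabilities, because the labels are not identifiable when $f$ is unknown.

\begin{assumption}\label{ass}\
\begin{enumerate}
\item $\cB$ is a compact convex subset of a Euclidean space.
\item $f$ is symmetric and H\"older continuous with exponent $\alpha\in(1/2,1]$, and $0<f_{\min}\le f\le f_{\max}$.
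\item $\mu\to0$ and $d/\log n\to\infty$.
\item $K$ divides $n$ and $K\to\infty$.
\end{enumerate}
\end{assumption}

We say that the labels \emph{fill} $\cB$ if $\liminf_n n^{-1}\#\{i:\eta_i\in U\}>0$ for every nonempty relatively open $U\subseteq\cB$. Independent labels from a distribution with support $\cB$ fill $\cB$ almost surely.

\subsection{Consistency of the network histogram}

For a differentiable kernel on $[0,1]^2$, \cite{olhede2014} choose the block size of order $\mu^{-1/4}\sqrt n$. This minimizes their bound on the mean square error of an oracle, and corresponds to $K\asymp(nd)^{1/4}$.

\begin{theorem}\label{thhist}
Suppose assumption \ref{ass} holds and $K\asymp(nd)^{1/4}$. Then the MLE is weakly consistent. It is uniformly consistent for all labels that fill $\cB$ if and only if
\[
\frac{d}{n^{1/3}(\log n)^{4/3}}\to\infty .
\]
\end{theorem}

This is a special case of the results in the next two subsections.

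\subsection{Uniform consistency under coarse discretization}

Weak consistency puts little restriction on $K$. The following fact is of a known type \citep{wolfe2013}, and we include it for comparison.

\begin{proposition}\label{propweak}
Suppose assumption \ref{ass} holds and $K\le\sqrt n$. Then the MLE is weakly consistent, whatever the labels.
\end{proposition}

Our first main result needs no identification condition. For example, $f$ may be constant on part of its domain, and it may have any rank.

\begin{theorem}\label{thsuff}
Suppose assumption \ref{ass} holds and the labels fill $\cB$. If $K\log K=o(d)$, then the MLE is uniformly consistent.
\end{theorem}

So if $K$ grows slowly enough, the degree condition $d/\log n\to\infty$ of the discrete theory suffices, even though the labels are continuous and the kernel is unknown.

\subsection{Overfitting under fine discretization}

Our second main result shows that the condition on $K$ cannot be relaxed for any kernel. The constant $\lambda$ below may be arbitrarily small.

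\begin{theorem}\label{thnec}
Suppose assumption \ref{ass} holds, $K\le n^{2/5}$, and $K\log K\ge\lambda d$ for some constant $\lambda>0$. There is $h_*>0$, depending only on $\lambda,f_{\min},f_{\max}$, with the following property. For every probability measure $\pi$ on $\cB$, there are labels whose empirical distribution converges weakly to $\pi$ and for which
\[
\PP\Big(\max_{i<j}|\hat f_{ij}-f_{ij}|\ge h_*\Big)\to1 .
\]
If $f$ is constant, this limit holds for all labels.
\end{theorem}

\begin{corollary}\label{cor}
Suppose assumption \ref{ass} holds and $K\le n^{2/5}$. Then the MLE is uniformly consistent for all labels that fill $\cB$ if and only if $K\log K=o(d)$.
\end{corollary}

For theorem \ref{thnec}, it is not enough to show that some partition has an inaccurate bin. We must show that the likelihood prefers such partitions to all accurate ones. The comparison turns on the constant
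\[
c_0=3-2\sqrt2=0.1715\ldots
\]
On an Erd\H{o}s--R\'enyi graph, a uniformly accurate fit cannot reach the value $\Lambda=n\log K-nK^{-c}$ when $c_0<c<1/5$. Other fits do reach it, by the next proposition.

\begin{proposition}\label{proper}
For every $\lambda>0$ there is $c\in(c_0,1/5)$ with the following property. Let $P_{ij}\equiv\mu$, and let $K\to\infty$ divide $n$. Suppose that $K=O(n^{2/5})$, $\log K=o(d)$ and $K\log K\ge\lambda d$. Then with high probability
\[
\max_\theta\Lambda(\theta)\ge n\log K-nK^{-c}.
\]
\end{proposition}

For a nonconstant kernel, the labels in theorem \ref{thnec} take a slowly growing number of distinct values. Our proof does not answer the following.

\begin{question}
Does the conclusion of theorem \ref{thnec} hold for every kernel when the labels are independent draws from $\pi$?
\end{question}

\section{Conclusion}\label{secconc}

Under assumption \ref{ass}, and for $K\le n^{2/5}$, the MLE with $K$ equal blocks is always weakly consistent. It is uniformly consistent for all labels that fill $\cB$ exactly when $K\log K=o(d)$. A bandwidth chosen for average error can therefore be far too small if individual bins are to be interpreted. In a sparse network the fit may contain features of constant relative size that are absent from the kernel. Our results concern the global maximizer of the likelihood, and we make no claim about the output of local search.

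\section{Proof}\label{secproof}

We use two facts repeatedly. First, by a change of measure, for every fit $\theta$ and event $E$,
\begin{equation}\label{eqcm}
\PP(\{\Lambda(\theta)\ge x\}\cap E)\le e^{-x}\PP_\theta(E).
\end{equation}
Second, suppose the edges are independent and $g_i\ge0$ depends only on the pairs containing node $i$. Each pair contains two nodes, so the inequality of \cite{finner1992} gives
\begin{equation}\label{eqfin}
\oE\prod_ig_i\le\prod_i(\oE g_i^2)^{1/2}.
\end{equation}

\subsection{Proof of proposition \ref{propweak}}

For $z\in\cZ$ let $\bar f_{ab}=m^{-2}\sum_{i\in S_a,j\in S_b}f_{ij}$. Divide $\cB$ into $o(K)$ cells of diameter $o(1)$, list the nodes cell by cell, and cut the list into $K$ blocks. All but $o(K)$ blocks lie in one cell. So the resulting $z^\circ\in\cZ$ satisfies
\begin{equation}\label{eqref}
\sum_{i,j}(f_{ij}-\bar f_{z_i^\circ z_j^\circ})^2=o(n^2).
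\end{equation}
For $\theta^\circ=(z^\circ,\mu\bar f)$, the variable $\Lambda(\theta^\circ)$ has mean $-o(nd)$ and variance $O(nd)$. Hence $\Lambda(\hat\theta)\ge-o_p(nd)$.

For each $\theta$ we have $\oE e^{\Lambda(\theta)/2}\le\exp\{-\frac12\sum_{i<j}((P^\theta_{ij})^{1/2}-P_{ij}^{1/2})^2\}$. Also $\log|\cZ\times\cQ|=O(n\log n)=o(nd)$. By Markov's inequality and a union bound,
\[
\mu\sum_{i<j}(\hat f_{ij}^{1/2}-f_{ij}^{1/2})^2\le-\Lambda(\hat\theta)+o_p(nd)\le o_p(nd).
\]
The Cauchy--Schwarz inequality finishes the proof. \qed

\subsection{Proof of theorem \ref{thsuff}}

The labels fill the compact set $\cB$. So for each $t>0$ and all large $n$, every ball of radius $t$ centered in $\cB$ contains at least $\kappa(t)n$ labels, where $\kappa(t)>0$. In particular, among functions of bounded H\"older norm, $\|g\|_n\to0$ implies $\|g\|_\infty\to0$ uniformly.

Let $\delta_n\to0$ so slowly that $\delta_n^3d/(K\log(K/\delta_n))\to\infty$. With high probability,
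\begin{equation}\label{eqG1}
\Big|e(S,T)-\mu\sum_{i\in S,j\in T}f_{ij}\Big|\le\delta_n\mu|S||T|\quad\text{whenever }|S|,|T|\ge\delta_nm .
\end{equation}
Indeed, there are at most $(eK/\delta_n)^{2t}$ pairs of sets with $\max(|S|,|T|)=t\ge\delta_n m$. By Bernstein's inequality, each violates (\ref{eqG1}) with probability at most $2\exp\{-\delta_n^3dt/(CK)\}$.

The unit ball of the H\"older norm is totally bounded in $\|\cdot\|_\infty$, and $d/\log n\to\infty$. So if $\delta_n\to0$ slowly enough, then also with high probability
\begin{equation}\label{eqG2}
\max_i\Big|\sum_{j\ne i}(Y_{ij}-P_{ij})g(\eta_j)\Big|\le\delta_nd\quad\text{for all $g$ of H\"older norm at most }1 .
\end{equation}
Let $\mathcal G$ be the event that (\ref{eqG1}) and (\ref{eqG2}) hold. On $\mathcal G$ all degrees are $O(d)$.

The first lemma is deterministic. It says that every fitted block is nearly homogeneous.

\begin{lemma}\label{lempure}
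Let a graph satisfy (\ref{eqG1}) with $2\delta_n$ in place of $\delta_n$, and let $(z,Q)$ be an MLE for it. Then each block $a$ contains a node whose label $x_a$ satisfies the following, uniformly over such graphs.
\begin{enumerate}
\item $\max_a m^{-1}\sum_{j\in S_a}D(\eta_j,x_a)=o(1)$.
\item $\max_{a,b}|Q_{ab}/\mu-f(x_a,x_b)|=o(1)$.
\item For each fixed $N$ and every $y\in\cB$, there are $N$ distinct blocks $b$ with $D(x_b,y)=o(1)$, uniformly in $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi(x)=x\log x$. For every partition in $\cZ$, the edge density between blocks $a,b$ is $\mu(\bar f_{ab}+o(1))$. Since $\mu\to0$, the log likelihood maximized over $Q$ equals
\begin{equation}\label{eqprof}
\text{const}+\frac{\mu m^2}{2}\sum_{a,b}\chi_{ab},\qquad \chi_{ab}=\psi(\bar f_{ab})+o(1).
\end{equation}
Here the constant does not depend on the partition, the error is uniform, and $\chi_{ab}$ depends only on the sets $S_a,S_b$.

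\emph{Most blocks.} By strong convexity,
$\sum_{i,j}[\psi(f_{ij})-\psi(\bar f_{z_iz_j})]\asymp\sum_{i,j}(f_{ij}-\bar f_{z_iz_j})^2$.
Comparing $z$ with the partition in (\ref{eqref}) shows that the last sum is $o(n^2)$.

For a set $S$ of $m$ nodes let $f_S=m^{-1}\sum_{i\in S}f(\eta_i,\cdot)$, and put
\[
V(S)=\frac1{mn}\sum_{i\in S}\sum_j[\psi(f_{ij})-\psi(f_S(\eta_j))]\asymp\frac1m\sum_{i\in S}\|f(\eta_i,\cdot)-f_S\|_n^2 .
\]
A mean minimizes the sum of squares. Hence $K^{-1}\sum_aV(S_a)=o(1)$, and
\begin{equation}\label{eqV}
V(S)\le \frac Cm\sum_{i\in S}D(\eta_i,y)^2\quad\text{for every }y\in\cB .
\end{equation}
Let $v_j=\|f(\eta_j,\cdot)-f_{S_{z_j}}\|_\infty$, and let $\omega_a$ be the mean of $v_j$ over $S_a$. Since the labels fill $\cB$, we get $n^{-1}\sum_jv_j=K^{-1}\sum_a\omega_a=o(1)$.

Fix $t>0$ and $y\in\cB$. At least $\kappa(t)n/2$ nodes $j$ satisfy both $|\eta_j-y|\le t$ and $v_j+\omega_{z_j}\le t$. They occupy at least $\kappa(t)K/2$ blocks. Letting $t\to0$ slowly, we find a diverging number of blocks $b$ with
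\begin{equation}\label{eqtype}
\frac1m\sum_{j\in S_b}D(\eta_j,y)=o(1).
\end{equation}

\emph{Every block.} For any set $S$ of $m$ nodes and any $j\in S_b$, the mean of $f$ over $S\times S_b$ differs from $f_S(\eta_j)$ by at most $v_j$. This follows from the symmetry of $f$. Suppose we redistribute the nodes of a bounded number of blocks. By (\ref{eqprof}) and $n^{-1}\sum_j v_j=o(1)$, the log likelihood changes by
\begin{equation}\label{eqexch}
md\Big(\sum_{\text{old blocks}}V(S)-\sum_{\text{new blocks}}V(S)+o(1)\Big),
\end{equation}
where the sums run over the blocks involved.

Fix a block $a$, a number $t>0$, an integer $T$ and a point $y_*\in\cB$. Divide $\cB$ into finitely many cells of diameter at most $t$. Let $m_l$ be the number of nodes of $S_a$ in cell $l$. Take equally spaced points $y_{l,0},\dots,y_{l,T}$ on a segment from cell $l$ to $y_{l,T}=y_*$. Choose distinct blocks $b_{l,k}\ne a$ satisfying (\ref{eqtype}) with $y=y_{l,k}$.

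For each $l$, move the $m_l$ nodes of $S_a$ in cell $l$ to $b_{l,0}$. Move $m_l$ original nodes of $b_{l,k}$ to $b_{l,k+1}$ for $k<T$, and $m_l$ original nodes of $b_{l,T}$ to $a$. All block sizes are preserved. By (\ref{eqV}), the new blocks satisfy
\[
\sum V(S)\le C\sum_l\frac{m_l}{m}(t^{2\alpha}+T\cdot T^{-2\alpha})+o(1)=C(t^{2\alpha}+T^{1-2\alpha})+o(1).
\]
The change (\ref{eqexch}) cannot be positive, so $V(S_a)$ obeys the same bound. Since $t,T$ are arbitrary and $\alpha>1/2$, we have $\max_aV(S_a)=o(1)$. Hence $\max_a\omega_a=o(1)$.

Let $x_a$ be the label of a node $j\in S_a$ with $v_j\le\omega_a$. The mean in item 1 is then at most $2\omega_a$, and $|\bar f_{ab}-f(x_a,x_b)|\le2\omega_a+2\omega_b$. This proves items 1 and 2. Item 3 follows from item 1 and (\ref{eqtype}).
\end{proof}

Write $x(j)=x_{z_j}$ and $u_j=D(\eta_j,x(j))$. By the lemma,
\begin{equation}\label{equ}
\sum_ju_j=o(n),\qquad |\hat f_{ij}-f_{ij}|\le u_i+u_j+o(1).
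\end{equation}
Also $|L_{\hat\theta}|\le C_0$ for a constant $C_0$. The next lemma shows that badly fitted nodes do not gather around any single node.

\begin{lemma}\label{lemswitch}
Fix $\varepsilon>0$. For large $n$ and every node $i$, the probability that $\mathcal G$ holds and $i$ has at least $\varepsilon d$ neighbors $j$ with $u_j>\varepsilon$ is at most $e^{-d}$.
\end{lemma}

\begin{proof}
Let $Y$ be a graph in this event, with MLE $\theta$. Below, $\gamma>0$ and $\kappa\in(0,\varepsilon)$ are small constants that do not depend on $n$ or $Y$. Choose $t>0$ such that $D(x,x')\le\varepsilon/32$ when $|x-x'|\le t$.

\emph{Pairs that favor $\theta$.} Call a node $v$ \emph{raised} if $f(x(v),y)\ge f(\eta_v,y)+\varepsilon/4$ for some $y\in\cB$. In that case $f(x(v),x(v'))\ge f_{vv'}+\varepsilon/8$ whenever $|\eta_{v'}-y|\le t$ and $u_{v'}\le\varepsilon/16$. Degrees are $o(n)$, so a raised node lies in at least $\kappa n$ non-edges with $L_\theta\ge\gamma$.

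Suppose $u_j>\varepsilon$ and $j$ is not raised. Then $f(x(j),y)<f(\eta_j,y)-\varepsilon$ for some $y$. By (\ref{eqG2}), $j$ has at least $2\kappa d$ neighbors $v$ with $|\eta_v-y|\le t$. If such a neighbor is not raised, then
\[
f(x(j),x(v))\le f(x(j),\eta_v)+\varepsilon/4\le f_{jv}-\varepsilon/2,
\]
and so $L_\theta(jv)\le-\gamma$. We can therefore assign each node $j$ with $u_j>\varepsilon$ to one of three cases:
\begin{itemize}
\item[(a)] $j$ is raised;
\item[(b)] $j$ has at least $\kappa d$ raised neighbors;
\item[(c)] $j$ lies in at least $\kappa d$ edges with $L_\theta\le-\gamma$.
\end{itemize}

\emph{The switch.} Put $k=\lfloor\kappa d/8\rfloor$ and $b=\lceil8C_0/\gamma\rceil$. Every choice below is uniform among the available options.

For $s=1,\dots,k$, choose a neighbor $j_s$ of $i$ that has $u_{j_s}>\varepsilon$ and has not been used. In cases (a) and (c) put $v_s=j_s$. In case (b) choose an unused raised neighbor $v_s\ne i$ of $j_s$. Then, for each $s$, choose in order $b$ distinct nodes outside $\{i,j_1,v_1,\dots,j_k,v_k\}$, called leaves. In cases (a) and (b), each leaf must form with $v_s$ a non-edge with $L_\theta\ge\gamma$. In case (c), it must form an edge with $L_\theta\le-\gamma$. Each choice has at least $\kappa d/2$ options, and each choice of a non-edge has at least $\kappa n/2$.

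Let $\tau_s$ record $j_s$, $v_s$, the leaves and the case. Obtain $Y'$ by deleting the $k$ edges $ij_s$ and flipping the $kb$ pairs between the $v_s$ and their leaves. These pairs are all distinct, and $(Y',\tau_1,\dots,\tau_k)$ determines $Y$.

The degrees of $Y'$ are $O(d)$. Charge each changed pair to its endpoint $j_s$ or $v_s$. No node is charged more than $b+1$ times, so $e(S,T)$ changes by at most $(b+1)(|S|+|T|)$. As $\delta_n^2\mu m\to\infty$, lemma \ref{lempure} applies to $Y'$. Fix an MLE $\theta'$ of $Y'$. By (\ref{equ}), there is a set $A$ of $o(n)$ nodes, determined by $Y'$, such that $|L_{\theta'}|\le\gamma/4$ on all pairs that avoid $A$.

Write $\Lambda'$ for the log likelihood ratio computed from $Y'$. The optimality of $\theta$ and $\theta'$ gives
\[
\Lambda'(\theta')-\Lambda(\theta')\ge\Lambda'(\theta)-\Lambda(\theta)\ge kb\gamma-kC_0 .
\]
If $N$ of the records $\tau_s$ contain a node of $A$, the left side is at most $kC_0+kb\gamma/4+NbC_0$. Hence $N\ge\nu k$, where $\nu=\gamma/(2C_0)$.

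\emph{Counting.} Each deletion contributes a factor at most $C\mu$ to $\PP(Y)/\PP(Y')$. Each addition contributes at most $C/\mu$. So the joint probability of $Y$ and the records is at most $\PP(Y')\prod_sC\,\mathrm{wt}(\tau_s)$, where
\[
\mathrm{wt}(\tau)=n^{-1}d^{-b}\text{ in case (a)},\qquad n^{-1}d^{-b-1}\text{ in case (b)},\qquad n^{-b-1}\text{ in case (c)}.
\]
In cases (a) and (b), the record is a tree in $Y'$ with $b$ or $b+1$ edges. The degrees of $Y'$ are $O(d)$. So for given $Y'$, the total weight of all possible records is $O(1)$, and that of the records meeting $A$ is $O(|A|/n)=o(1)$. Summing over the records and then over $Y'$, we bound the probability in the lemma by $(2C)^k\,o(1)^{\nu k}$. This is at most $e^{-d}$ for large $n$.
\end{proof}

We now finish the proof of the theorem. Since $ne^{-d}\to0$, we may assume that $\mathcal G$ holds and that $\max_i\sum_jY_{ij}u_j=o(d)$. Keep the matrix $Q$ of the MLE fixed, and place one node $i$ in block $a$. By lemma \ref{lempure}, $|Q_{az_j}/\mu-f(x_a,\eta_j)|\le u_j+o(1)$. So, up to a term free of $a$, the log likelihood of row $i$ is
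\[
\sum_jY_{ij}\log f(x_a,\eta_j)-\mu\sum_jf(x_a,\eta_j)+o(d).
\]
By (\ref{eqG2}), and again up to a term free of $a$, this equals $-d\,\mathcal K(\eta_i,x_a)+o(d)$ uniformly in $i,a$. Here
\[
\mathcal K(x,x')=\frac1n\sum_jf(x',\eta_j)\,\varphi\Big(\frac{f(x,\eta_j)}{f(x',\eta_j)}\Big)\asymp\|f(x,\cdot)-f(x',\cdot)\|_n^2 .
\]

Fix $T$, and take equally spaced points $y_0=\eta_i,y_1,\dots,y_T=x(i)$. Choose distinct blocks $b_0,\dots,b_T\ne z_i$ with $D(x_{b_k},y_k)=o(1)$. Let $i_k$ be a node of $b_k$ with label $x_{b_k}$. Move $i$ to $b_0$, move $i_k$ to $b_{k+1}$ for $k<T$, and move $i_T$ to $z_i$. The block sizes are preserved, and the pairs of moved nodes contribute $O(T^2)$ to the change in log likelihood. This change cannot be positive, so
\[
\mathcal K(\eta_i,x(i))\le CT^{1-2\alpha}+o(1)
\]
uniformly in $i$. As $T$ is arbitrary, $\max_iu_i=o(1)$. The theorem follows from (\ref{equ}). \qed

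\subsection{Proof of proposition \ref{proper}}

We use a matrix $Q$ that is slightly below $\mu$ on the edges of a regular graph $H$ on $[K]$. We identify $H$ with its adjacency matrix.

\begin{lemma}\label{lemH}
Fix $\gamma\in(0,1/2)$. Let $\Delta$ be even, with $\gamma\Delta\ge1000$ and $\epsilon=\Delta/K\to0$. For large $K$ there is a simple $\Delta$-regular graph $H$ on $[K]$ with the following properties.
\begin{enumerate}
\item $\bar H=H-\epsilon\mathbf 1\mathbf 1^{T}$ has operator norm at most $C\sqrt\Delta$, for an absolute constant $C$.
\item Two distinct vertices have at most $\gamma\Delta$ common neighbors.
\item Every set of $s\le K^{0.995}$ vertices spans at most $\gamma\Delta s$ edges.
\item For all permutations $\sigma,\sigma'$ of $[K]$, at most $\gamma K\Delta$ ordered pairs $(a,b)$ satisfy $\sigma(a)\ne a$ and $H_{ab}=H_{\sigma(a)\sigma'(b)}=1$.
\end{enumerate}
\end{lemma}

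\begin{proof}
Take $H$ uniformly at random. Item 1 holds with high probability for all $3\le\Delta\le K/2$ \citep{broder1999,cook2018,tikhomirov2019}.

For every set $F$ of at most $K\Delta/8$ pairs, we have $\PP(F\subseteq H)\le(2\epsilon)^{|F|}$. This follows from the usual switching \citep{mckay1981}. Given that earlier pairs of $F$ are present, the next edge $uv$ can be removed by replacing $uv,xy$ with $ux,vy$. There are at least $K\Delta-2|F|-2\Delta^2-4\Delta\ge K\Delta/2$ ways to do so, and at most $\Delta^2$ ways to reverse it.

Since $x\log(K/x)$ increases for $x\le K/e$, we have $\gamma\Delta\log(1/\epsilon)\ge900\log K$ for large $K$. With $t=\lceil\gamma\Delta\rceil$, item 2 fails with probability at most $K^2\binom Kt(2\epsilon)^{2t}\le K^2\epsilon^{t/2}\to0$. Item 3 fails with probability at most
$\sum_{s\le K^{0.995}}K^s\big(es/(\gamma K)\big)^{\gamma\Delta s}\to0$.

Suppose item 4 fails. Each offending pair gives the edges $\{a,b\}$ and $\{\sigma(a),\sigma'(b)\}$. They coincide only if $b=\sigma(a)$, which happens for at most $K$ pairs. Each edge arises from at most four pairs. So we can select $t=\lceil\gamma K\Delta/14\rceil$ pairs whose $2t$ edges are distinct. The probability of this is at most
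$(K!)^2\binom{K^2}{t}(2\epsilon)^{2t}\le K^{2K}\epsilon^{t/2}\to0$.
\end{proof}

\paragraph{The fit.}
Let $h_0>0$ be a sufficiently small constant, depending only on $\lambda$. Let $\Delta$ be the least even integer with $\Delta\ge4K\log K/(dh_0^2)$, and put $\gamma=h_0^{3/2}$. Then $\Delta\ge4\lambda/h_0^2$ and $\epsilon=\Delta/K\to0$, so lemma \ref{lemH} applies. Put
\[
c'=c_0+\frac{h_0}{50}<\frac15,\quad k_0=nK^{-c'},\quad I=(n-3k_0)\log K,\quad \Xi=(K^2+\sqrt n)(\log n)^3,\quad\delta=\frac1{200}.
\]
The assumptions give $d^2=o(\Xi)$ and $\Xi+\sqrt{n\Xi\log K}=o(k_0)$.

For $r=1-h\in(0,1)$, let $R_{ab}=r$ if $H_{ab}=1$, and $R_{ab}=(1-\epsilon r)/(1-\epsilon)$ otherwise. Let $\mathsf R$ be a uniformly chosen entry of $R$. Then $\oE\mathsf R=1$ and $\oE[\mathsf R\log\mathsf R]=\epsilon\varphi(r)(1+O(\epsilon))$. Note that $\varphi(r)=h^2/2+h^3/6+O(h^4)$. By continuity we can choose $h\in[h_0/2,2h_0]$ such that
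\begin{equation}\label{eqI}
\frac{nd}{2}\oE[\mathsf R\log\mathsf R]=I,\qquad\text{and hence}\qquad d\epsilon\varphi(r)=(2+o(1))\log K .
\end{equation}
Write $\Lambda(z)$ and $\PP_z$ for the log likelihood ratio and the law of the fit $(z,\mu R)$. Let $\cH(z)$ be the set of pairs $ij$ with $H_{z_iz_j}=1$. Its size does not depend on $z$. So $\Lambda(z')\ge\Lambda(z)$ if and only if $e(\cH(z'))\le e(\cH(z))$.

Let $|z-z'|$ be the Hamming distance. Call $z$ \emph{good} if $|\Lambda(z)-I|\le\Xi$, and $\Lambda(z')<\Lambda(z)$ for all $z'\in\cZ$ with $k_0<|z-z'|\le\delta n$.

\begin{lemma}\label{lemnear}
$\PP_z(z\text{ is good})\to1$.
\end{lemma}

\begin{proof}
Under $\PP_z$, the variable $\Lambda(z)$ has mean $I+O(d^2)$ and variance $O(I)$. This gives the first condition.

For the second, fix a set $W$ of $k$ nodes, and consider all $z'\in\cZ$ that differ from $z$ exactly on $W$. Put
\[
w_a=\frac{|W\cap S_a|}{m},\qquad\kappa=\gamma+\frac{w^THw}{\Delta\sum_aw_a}.
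\]
Let $\cH_W$ be the set of pairs in $\cH(z)$ that meet $W$, so that $|\cH_W|\le k\Delta m$. The set $\cH(z)\setminus\cH(z')$ is contained in $\cH_W$. It includes all $ij$ with $i\in W$, $j\notin W$, $H_{z_iz_j}=1$ and $H_{z'_iz_j}=0$. By lemma \ref{lemH} item 2, there are at least $(1-\gamma)k\Delta m-m^2w^THw=(1-\kappa)k\Delta m$ such pairs. Thus
\[
|\cH_W|\ge(1-\kappa)k\Delta m,\qquad|\cH_W\cap\cH(z')|\le\kappa k\Delta m .
\]

Put $p=\sqrt2-1$ and $t=r^{1/(1+p)}$. For a set $\cH$ of pairs let $U(\cH)=t^{-e(\cH)}e^{-\mu(1-t)|\cH|}$. Pairs outside $\cH(z)$ are edges with probability at least $\mu$, and $|\cH(z')\setminus\cH(z)|=|\cH(z)\setminus\cH(z')|$. So, given the edges in $\cH(z)$, Chernoff's bound shows that $\Lambda(z')\ge\Lambda(z)$ has probability at most $U(\cH(z)\setminus\cH(z'))$.

Let $\pi_W$ be the probability that $\Lambda(z')\ge\Lambda(z)$ for at least one of these $z'$. Using $\min(1,x)\le x^p$ and then Jensen's inequality,
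\begin{align*}
\pi_W&\le\oE_z\Big[U(\cH_W)^p\Big(\sum_{z'}U(\cH_W\cap\cH(z'))^{-1}\Big)^p\Big]\\
&\le\oE_z[U(\cH_W)^p]\Big(\sum_{z'}\tilde\oE\,[U(\cH_W\cap\cH(z'))^{-1}]\Big)^p .
\end{align*}
Here $\tilde\oE$ refers to the product measure obtained by tilting $\PP_z$ by $U(\cH_W)^p$.

Since $rt^{-p}=t$, each pair contributes at most $e^{-\mu G}$ to the first factor, where $G=p+r-(1+p)t$. Under the tilted measure, a pair in $\cH_W$ is an edge with probability at least $\mu t(1-\mu)$. So each pair contributes at most $\exp\{\mu(1-t)^2+\mu^2\}\le e^{\mu h^2}$ to the tilted expectation. There are at most $K^k$ maps $z'$, and $\mu\Delta m=d\epsilon$. Hence
\[
\pi_W\le K^{pk}\exp\{-kd\epsilon[(1-\kappa)G-\kappa h^2]\}.
\]
With $s=1/(1+p)=1/\sqrt2$, Taylor expansion gives $G=(1-s)[h^2/2+(2-s)h^3/6+O(h^4)]$. It follows that $2G/\varphi(r)-p=c_0(1+h/3)+O(h^2)$. Using (\ref{eqI}), $G\le\varphi(r)$ and $h^2\le2\varphi(r)$, we obtain
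\begin{equation}\label{eqpiW}
\pi_W\le K^{-k[c_0(1+h/3)-O(h^2)-6\kappa-o(1)]}.
\end{equation}

There are at most $(en/k)^k$ sets $W$ of size $k$. We distinguish two ranges.

Suppose $nK^{-0.01}<k\le\delta n$. By lemma \ref{lemH} item 1, $\kappa\le\gamma+k/n+C/\sqrt\Delta\le3\delta$. So the sum of $\pi_W$ over sets of size $k$ is at most $K^{-k/20}$.

Suppose $k_0<k\le nK^{-0.01}$. At most $K^{0.995}$ blocks have $w_a>\gamma$. Pairs of such blocks contribute at most $2\gamma\Delta\sum_aw_a$ to $w^THw$. To see this, use $w_aw_b\le\min(w_a,w_b)$ and apply lemma \ref{lemH} item 3 to the level sets of $w$ on these blocks. The remaining pairs also contribute at most $2\gamma\Delta\sum_aw_a$. Thus $\kappa\le5\gamma$, and the bracket in (\ref{eqpiW}) is at least $c_0+h_0/40$. The sum of $\pi_W$ over sets of size $k$ is at most $(eK^{-h_0/200})^k$.

Summing over $k$ proves the lemma.
\end{proof}

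\begin{lemma}\label{lemfar}
$\displaystyle\sum_{z,z':\,|z-z'|>\delta n}\PP\big(\Lambda(z)\ge I-\Xi,\ \Lambda(z')\ge I-\Xi\big)\le|\cZ|^2e^{-2I+5\Xi}$.
\end{lemma}

\begin{proof}
Let $X_{ab}=\#\{i:z_i=a,z'_i=b\}/m$. This matrix is doubly stochastic. Define $q\in[0,1]$ and $\rho$ by
\[
q\log K=\frac1{K^2}\sum_{a,b}\varphi(KX_{ab}),\qquad\rho=\frac{\langle\bar H,X\bar HX^T\rangle}{K\Delta(1-\epsilon)} .
\]
There are at most $e^{\Xi}$ possible matrices $X$. By the entropy bound for multinomial coefficients, each arises from at most $|\cZ|^2e^{-qn\log K+\Xi}$ pairs $(z,z')$. As $I\le n\log K$, it suffices to bound each probability in the sum by
\begin{equation}\label{eqgoal}
\exp\{-2I+qI+3\Xi\}.
\end{equation}

\emph{Two bounds on $\rho$.} We have $\rho\le\langle H,XHX^T\rangle/(K\Delta)$. Write $X$ as an average of permutation matrices and apply lemma \ref{lemH} item 4. This gives
\begin{equation}\label{eqrho1}
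\rho\le K^{-1}\operatorname{tr}X+\gamma\le1-\delta/2 .
\end{equation}
We next show that, with $\tau=\delta^2/200$,
\begin{equation}\label{eqrho2}
\rho\le q^2+\tau q .
\end{equation}
Fix a small absolute constant $t>0$. Let $A$ be obtained from $X$ by keeping only the entries above $t$, and let $B=X-K^{-1}\mathbf 1\mathbf 1^T-A$. Since $\bar H\mathbf 1=0$, we may replace $X$ by $A+B$ in the definition of $\rho$.

For $x>t$ we have $\varphi(Kx)\ge(1-o(1))Kx\log K$. Hence $\|A\|_F^2\le\sum_{a,b} A_{ab}\le(1+o(1))qK$. The ratio $(y-1)^2/\varphi(y)$ is increasing, so it is at most $2Kt/\log K$ for $y\le Kt$. Hence $\|B\|_F^2\le3tqK$. By lemma \ref{lemH} item 1, the terms involving $B$ contribute at most $C\sqrt t\,q$ to $\rho$.

Let $v=A\mathbf 1\in[0,1]^K$. Then $-\epsilon v_av_b\le(A\bar HA^T)_{ab}\le v_av_b$, and so
\[
\langle\bar H,A\bar HA^T\rangle\le(1-\epsilon)v^THv+\epsilon^2\Big(\sum_av_a\Big)^2\le\epsilon\Big(\sum_av_a\Big)^2+C\sqrt\Delta\sum_av_a .
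\]
Altogether $\rho\le q^2+q(C\sqrt t+C/\sqrt\Delta+o(1))$ with $C$ absolute. This proves (\ref{eqrho2}) when $t$ and $h_0$ are small.

\emph{The joint tail.} Let $(\mathsf R,\mathsf R')=(R_{z_iz_j},R_{z'_iz'_j})$ for a uniform $(i,j)\in[n]^2$. These two-valued variables have correlation $\rho$. Therefore $\oE(\mathsf R\mathsf R')^s=(\oE\mathsf R^s)^2+\rho\operatorname{Var}(\mathsf R^s)$. For $s\in[0,1]$, multiplying over pairs gives
\[
\log\oE e^{s\Lambda(z)+s\Lambda(z')}=\frac{nd}2\big[\oE(\mathsf R\mathsf R')^s-1\big]+O(d^2).
\]
So each probability in the lemma is at most
\begin{equation}\label{eqjoint}
\exp\Big\{-2sI+\frac{nd}{2}\big[(\oE\mathsf R^s)^2-1+\rho\operatorname{Var}(\mathsf R^s)\big]+3\Xi\Big\}.
\end{equation}

Suppose $\rho\le1/9$, and take $s=1$. Since $\operatorname{Var}(\mathsf R)=\epsilon h^2/(1-\epsilon)$, the exponent is at most $-2I+2.1\max(\rho,0)I+3\Xi$. We have $2.1\max(\rho,0)\le q$. This is clear for $q\ge1/4$, and follows from (\ref{eqrho2}) for $q<1/4$. So (\ref{eqgoal}) holds.

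Suppose $\rho>1/9$, and take $s=1/(1+\rho)$. Up to errors $\epsilon(O(h^3)+o(1))$, we have $\oE\mathsf R^s=1-\epsilon s(1-s)h^2/2$ and $\operatorname{Var}(\mathsf R^s)=\epsilon s^2h^2$. The exponent in (\ref{eqjoint}) is therefore
\[
-2I+I\Big(\frac{2\rho}{1+\rho}+O(h_0)+o(1)\Big)+3\Xi .
\]
Put $y=\sqrt\rho$. By (\ref{eqrho1}) and (\ref{eqrho2}), $1/3<y\le1-\delta/4$ and $y\le q+\tau$. Hence
\[
\frac{2\rho}{1+\rho}=y-\frac{y(1-y)^2}{1+y^2}\le q+\tau-\frac{\delta^2}{96}.
\]
For small $h_0$ this again gives (\ref{eqgoal}).
\end{proof}

\paragraph{Second moment and concentration.}
Let $N$ be the number of good $z$. By lemma \ref{lemnear} and a change of measure,
\[
\oE N\ge\tfrac12|\cZ|e^{-I-\Xi}\ge K^{2k_0}.
\]
A Hamming ball of radius $k_0$ has at most $K^{2k_0}$ elements. Two good maps cannot be at a distance in $(k_0,\delta n]$. So lemma \ref{lemfar} gives $\oE N^2\le(1+4e^{7\Xi})(\oE N)^2$. With $Z=\max_z\Lambda(z)$, it follows that
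\begin{equation}\label{eqpz}
\PP(Z\ge I-\Xi)\ge e^{-8\Xi}.
\end{equation}

We use theorems 1.1 and 1.2 of \cite{klein2005}. Let $Z'$ be a maximum of finitely many sums $\sum_e g_e(Y_e)$, where the $Y_e$ are independent and the summands are centered with values in $[-1,1]$. Let $v$ be $2\oE Z'$ plus the largest variance of these sums. Then
\[
\PP(|Z'-\oE Z'|\ge x)\le2\exp\{-x^2/(2v+3x)\}.
\]
Here $\oE\Lambda(z)=-O(I)$ does not depend on $z$, $\operatorname{Var}\Lambda(z)=O(I)$, and $\oE Z\le\log|\cZ|$. So the inequality applies to $Z'=Z-\oE\Lambda(z)$ with $v=O(n\log K)$.

Take $x=C\sqrt{n\Xi\log K}$ with $C$ large. Then (\ref{eqpz}) forces $\oE Z\ge I-\Xi-x$. So with high probability $Z\ge I-\Xi-2x\ge(n-4k_0)\log K$. The proposition follows with $c=c_0+h_0/100$. \qed

\subsection{Proof of theorem \ref{thnec}}

First suppose that the labels take values in a fixed finite set. Suppose also that the number of nodes with each value is a multiple of $m$ and is of order $n$. Merge two values if they give the same function $f(x,\cdot)$ on this set. We obtain communities $\mathcal C_1,\dots,\mathcal C_M$ of sizes $n_u=K_um\asymp n$. For $i\in\mathcal C_u$ and $j\in\mathcal C_v$ we have $f_{ij}=F_{uv}$, and the rows of $F$ are distinct.

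Apply proposition \ref{proper} inside each community, with $K_u$ blocks and with $\lambda/(2f_{\max})$ in place of $\lambda$. Use the true probabilities between communities. Let $c$ be the resulting exponent, and put $c_1=(c_0+c)/2$. With high probability,
\begin{equation}\label{eqlow}
\Lambda(\hat\theta)\ge\Sigma-k,\qquad\text{where }\ \Sigma=\sum_un_u\log K_u,\quad k=\lceil nK^{-c_1}\rceil .
\end{equation}
Note that $\log|\cQ|=o(k)$.

Call $\theta\in\cZ\times\cQ$ \emph{accurate} if $|P^\theta_{ij}/P_{ij}-1|\le h_1$ for all $i\ne j$. The small constant $h_1$ will depend only on $c_1$. We show that with high probability no accurate fit has $\Lambda(\theta)\ge\Sigma-k$.

\paragraph{Step 1: few nodes are misplaced.}
Choose $\sigma>0$ such that the vectors $(n_vF_{uv}/n)_{v\le M}$, for different $u$, are more than $4\sigma$ apart in the maximum norm. Let $\mathcal D$ be the event that $|e(\{i\},\mathcal C_v)-\mu n_vF_{uv}|\le\sigma d$ for all $u,v$ and all $i\in\mathcal C_u$. Since $d/\log n\to\infty$, we have $\PP(\mathcal D)\to1$.

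For an accurate $\theta$, call $i\in\mathcal C_u$ \emph{misplaced} if $|\sum_{j\in\mathcal C_v}Q_{z_iz_j}-\mu n_vF_{uv}|>2\sigma d$ for some $v$. Suppose $s$ nodes are misplaced. Bernstein's inequality and (\ref{eqfin}) give $\PP_\theta(\mathcal D)\le e^{-\beta ds}$ for a constant $\beta>0$.

In each block, the nodes that are not misplaced belong to a single community. So we can specify $z$ in three stages. We choose the misplaced nodes and their blocks, then a community for each block, and then the blocks of the remaining nodes. At most $(n_u+s)/m$ blocks are assigned to community $u$. Hence, for large $n$, the number of possible $z$ is at most
\begin{equation}\label{eqcount}
(nK)^sM^K\prod_u\Big(\frac{n_u+s}{m}\Big)^{n_u}\le M^Kn^{3s}e^{\Sigma}.
\end{equation}
Put $s_0=6k/(\beta d)$. By (\ref{eqcm}), the probability that $\mathcal D$ holds and some accurate fit with $s>s_0$ has $\Lambda(\theta)\ge\Sigma-k$ is at most $\sum_{s>s_0}e^{2k-\beta ds/2}\to0$.

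It remains to consider the set $\Theta$ of accurate fits with at most $s_0$ misplaced nodes. Since $s_0\log n=o(k)$, we have $|\Theta|\le e^{\Sigma+o(k)}$. By (\ref{eqcm}), for any events $E_\theta$,
\begin{equation}\label{eqtransfer}
\PP\big(\exists\,\theta\in\Theta:\ \Lambda(\theta)\ge\Sigma-k\text{ and }E_\theta\text{ holds}\big)\le e^{2k}\max_{\theta\in\Theta}\PP_\theta(E_\theta).
\end{equation}

\paragraph{Step 2: the information in a row.}
Let $I_i=\sum_{j\ne i}\mathrm{KL}(P^\theta_{ij}\|P_{ij})$, where $\mathrm{KL}$ is the divergence between Bernoulli laws. With high probability, $\Lambda(\theta)\le\Sigma+k$ for all $\theta\in\Theta$. Under $\PP_\theta$, the variable $\Lambda(\theta)$ has mean $\frac12\sum_iI_i$, variance $O(\sum_iI_i)$ and bounded summands.

Suppose $\sum_iI_i>2(1+h_1)n\log K$. Then Bernstein's inequality gives $\PP_\theta(\Lambda(\theta)\le\Sigma+k)\le e^{-n}$, and (\ref{eqtransfer}) excludes all such fits. For each remaining fit, at least $h_1n/2$ nodes satisfy
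\begin{equation}\label{eqrow}
I_i\le2(1+2h_1)\log K .
\end{equation}

\paragraph{Step 3: every set of $k$ nodes must contribute.}
Let $|W|=k$. In the count (\ref{eqcount}), omit the factors that belong to nodes of $W$. This shows that the fits in $\Theta$ have at most $\exp\{\Sigma-k\log K+O(k)\}$ restrictions to $W^c$. There are at most $(eK^{c_1})^k$ sets $W$, and $\oE e^{\Lambda_{W^c}(\theta)}=1$. So with high probability, for all $\theta\in\Theta$ and all such $W$,
\[
\Lambda_{W^c}(\theta)\le\Sigma-(1-c_1)k\log K+O(k).
\]
A fit with $\Lambda(\theta)\ge\Sigma-k$ must then satisfy the event
\[
E_\theta:\qquad\Lambda(\theta)-\Lambda_{W^c}(\theta)\ge(1-c_1)k\log K-Ck\quad\text{for all $W$ with }|W|=k .
\]

\paragraph{Step 4: this is unlikely for an accurate fit.}
Since $c_0<c_1<1/5$, we have $(1+c_1)^2<8c_1$. So there is $y\in(0,1/2)$ with
\begin{equation}\label{eqy}
2y^2<c_1,\qquad 2(1-2y)<1-c_1 .
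\end{equation}
Let $X_i=\sum_{j\ne i}\ell_{ij}(\theta)$, and let $i$ satisfy (\ref{eqrow}). Consider the law $\tilde\PP$ of row $i$ with probabilities $(1-y)P^\theta_{ij}+yP_{ij}$. For probabilities $p',p''$ within a factor $1\pm h_1$ of $P_{ij}$,
\[
\mathrm{KL}(p'\|p'')=\frac{(p'-p'')^2}{2P_{ij}}\,(1+O(h_1)+o(1)),
\]
with an absolute implied constant. So under $\tilde\PP$, the variable $X_i$ has mean $(1-2y+O(h_1))I_i$. The log density of $\tilde\PP$ with respect to the law of row $i$ under $\PP_\theta$ has mean $(y^2+O(h_1))I_i$. Both variables have variance $O(\log K)$.

Now choose $h_1$ and $\zeta>0$ small, depending only on the margins in (\ref{eqy}). Chebyshev's inequality and a change of measure give
\[
\PP_\theta\big(X_i\le(1-c_1-\zeta)\log K\big)\ge K^{-c_1+2\zeta}.
\]
Call a node \emph{low} if $X_i\le(1-c_1-\zeta)\log K$, and let $N$ be the number of low nodes. By (\ref{eqfin}),
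\[
\oE_\theta e^{-N}\le\exp\{-h_1nK^{-c_1+2\zeta}/5\}.
\]
Put $k'=\lceil kK^\zeta\rceil$. Then $\PP_\theta(N<k')\le e^{-k'}$ for large $n$.

Also $\oE_\theta e^{-\Lambda_{W'}(\theta)}=1$ for every set $W'$. So, except with $\PP_\theta$-probability $\binom n{k'}K^{-k'}\le e^{-k'}$, every set $W'$ of $k'$ nodes has $\Lambda_{W'}(\theta)\ge-k'\log K$.

Outside these two exceptional events, take a set $W'$ of $k'$ low nodes. Averaging over its subsets of size $k$, we find $W\subseteq W'$ with $\Lambda_W(\theta)\ge-(k/k')^2k'\log K\ge-kK^{-\zeta}\log K$. For this set,
\[
\Lambda(\theta)-\Lambda_{W^c}(\theta)=\sum_{i\in W}X_i-\Lambda_W(\theta)\le(1-c_1-\zeta+o(1))k\log K .
\]
So $E_\theta$ fails. We have shown that $\PP_\theta(E_\theta)\le2e^{-k'}$ for all fits remaining after step 2. Since $k'/k\to\infty$, (\ref{eqtransfer}) excludes these fits too.

\paragraph{Choice of labels.}
By (\ref{eqlow}), with high probability no MLE is accurate. Thus $\max_{i<j}|\hat f_{ij}-f_{ij}|\ge h_*$ with high probability, where $h_*=h_1f_{\min}$. This constant does not depend on the finite set of labels. If $f$ is constant, the labels do not affect the model, and the proof is complete.

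In general, take finitely supported measures $\pi_l$ that converge weakly to $\pi$. Since $m/n\to0$, for each $l$ there are labels of the form considered above whose empirical distribution converges to $\pi_l$. For each $l$ the conclusion holds with the same $h_*$. Letting $l=l(n)\to\infty$ slowly enough gives the required labels. \qed

\subsection{Proof of corollary \ref{cor} and theorem \ref{thhist}}

Sufficiency in corollary \ref{cor} is theorem \ref{thsuff}. If $K\log K\ne o(d)$, then $K\log K\ge\lambda d$ along a subsequence, for some $\lambda>0$. Apply theorem \ref{thnec} along this subsequence, with a measure $\pi$ whose support is $\cB$. For the other values of $n$, use any labels whose empirical distribution converges to $\pi$. The resulting labels fill $\cB$, and uniform consistency fails for them.

Now let $K\asymp(nd)^{1/4}$. Then $K=o(\sqrt n)$, so proposition \ref{propweak} gives weak consistency. The condition $K\log K=o(d)$ is equivalent to $d^3/(n(\log n)^4)\to\infty$. When it holds, theorem \ref{thsuff} applies. When it fails, there is a subsequence on which $K\log K\ge\lambda d$ and $K\le n^{1/3+o(1)}$. The argument of the previous paragraph then applies. \qed

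\begin{thebibliography}{}

\bibitem[Achlioptas and Naor, 2005]{achlioptas2005}
Achlioptas, D. and Naor, A. (2005). The two possible values of the chromatic number of a random graph. {\em Annals of Mathematics}, 162:1335--1351.

\bibitem[Bickel and Chen, 2009]{bickel2009}
Bickel, P.~J. and Chen, A. (2009). A nonparametric view of network models and Newman--Girvan and other modularities. {\em Proceedings of the National Academy of Sciences}, 106:21068--21073.

\bibitem[Brightwell et~al., 2012]{brightwell2012}
Brightwell, G., Panagiotou, K., and Steger, A. (2012). Extremal subgraphs of random graphs. {\em Random Structures \& Algorithms}, 41:147--178.

\bibitem[Broder et~al., 1999]{broder1999}
Broder, A.~Z., Frieze, A.~M., Suen, S., and Upfal, E. (1999). Optimal construction of edge-disjoint paths in random graphs. {\em SIAM Journal on Computing}, 28:541--573.

\bibitem[Cerqueira and Leonardi, 2023]{cerqueira2023}
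Cerqueira, A. and Leonardi, F. (2023). Optimal recovery by maximum and integrated conditional likelihood in the general stochastic block model. arXiv:2311.10153.

\bibitem[Choi et~al., 2012]{choi2012}
Choi, D.~S., Wolfe, P.~J., and Airoldi, E.~M. (2012). Stochastic blockmodels with a growing number of classes. {\em Biometrika}, 99:273--284.

\bibitem[Coja-Oghlan and Vilenchik, 2013]{coja2013}
Coja-Oghlan, A. and Vilenchik, D. (2013). Chasing the $k$-colorability threshold. In {\em Proceedings of the 54th IEEE Symposium on Foundations of Computer Science}.

\bibitem[Cook et~al., 2018]{cook2018}
Cook, N., Goldstein, L., and Johnson, T. (2018). Size biased couplings and the spectral gap for random regular graphs. {\em The Annals of Probability}, 46:72--125.

\bibitem[Finner, 1992]{finner1992}
Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. {\em The Annals of Probability}, 20:1893--1901.

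\bibitem[Frieze, 1990]{frieze1990}
Frieze, A.~M. (1990). On the independence number of random graphs. {\em Discrete Mathematics}, 81:171--175.

\bibitem[Gallager, 1965]{gallager1965}
Gallager, R.~G. (1965). A simple derivation of the coding theorem and some applications. {\em IEEE Transactions on Information Theory}, 11:3--18.

\bibitem[Gao et~al., 2015]{gao2015}
Gao, C., Lu, Y., and Zhou, H.~H. (2015). Rate-optimal graphon estimation. {\em The Annals of Statistics}, 43:2624--2652.

\bibitem[Gaucher and Klopp, 2021]{gaucher2021}
Gaucher, S. and Klopp, O. (2021). Maximum likelihood estimation of sparse networks with missing observations. {\em Journal of Statistical Planning and Inference}, 215:299--329.

\bibitem[Hoshen et~al., 2024]{hoshen2024}
Hoshen, I., Samotij, W., and Zhukovskii, M. (2024). Stability of large cuts in random graphs. arXiv:2402.14620.

\bibitem[Klein and Rio, 2005]{klein2005}
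Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. {\em The Annals of Probability}, 33:1060--1077.

\bibitem[Klopp et~al., 2017]{klopp2017}
Klopp, O., Tsybakov, A.~B., and Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. {\em The Annals of Statistics}, 45:316--354.

\bibitem[Li et~al., 2023]{li2023}
Li, J., Wu, S., Cui, C., Xu, G., and Zhu, J. (2023). Statistical inference on latent space models for network data. arXiv:2312.06605.

\bibitem[Liu et~al., 2017]{liu2017}
Liu, L., Wang, L., and Xu, Q. (2017). Uniform consistency in stochastic block model with continuous community label. arXiv:1710.05283.

\bibitem[McKay, 1981]{mckay1981}
McKay, B.~D. (1981). Subgraphs of random graphs with specified degrees. {\em Congressus Numerantium}, 33:213--223.

\bibitem[Olhede and Wolfe, 2014]{olhede2014}
Olhede, S.~C. and Wolfe, P.~J. (2014). Network histograms and universality of blockmodel approximation. {\em Proceedings of the National Academy of Sciences}, 111:14722--14727.

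\bibitem[Shannon et~al., 1967]{shannon1967}
Shannon, C.~E., Gallager, R.~G., and Berlekamp, E.~R. (1967). Lower bounds to error probability for coding on discrete memoryless channels, I. {\em Information and Control}, 10:65--103.

\bibitem[Tang and Cape, 2025]{tang2025}
Tang, M. and Cape, J.~R. (2025). Eigenvector fluctuations and limit results for random graphs with infinite rank kernels. arXiv:2501.15725.

\bibitem[Tian et~al., 2026]{tian2026}
Tian, Y., Sun, J., and He, Y. (2026). Bridging theory and practice: statistical inference for latent space models of networks. arXiv:2605.08677.

\bibitem[Tikhomirov and Youssef, 2019]{tikhomirov2019}
Tikhomirov, K. and Youssef, P. (2019). The spectral gap of dense random regular graphs. {\em The Annals of Probability}, 47:362--419.

\bibitem[Wolfe and Olhede, 2013]{wolfe2013}
Wolfe, P.~J. and Olhede, S.~C. (2013). Nonparametric graphon estimation. arXiv:1309.5936.

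\bibitem[Zeleneev, 2026]{zeleneev2026}
Zeleneev, A. (2026). Identification and estimation of network models with nonparametric unobserved heterogeneity. arXiv:2602.06885.

\bibitem[Zhang et~al., 2017]{zhang2017}
Zhang, Y., Levina, E., and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. {\em Biometrika}, 104:771--783.

\bibitem[Zhao et~al., 2012]{zhao2012}
Zhao, Y., Levina, E., and Zhu, J. (2012). Consistency of community detection in networks under degree-corrected stochastic block models. {\em The Annals of Statistics}, 40:2266--2292.

\end{thebibliography}

\end{document}
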